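# The Expected Duration of Dynamic Gossip

Claude

*Autonomous unpublished manuscript*

**Abstract.** In dynamic gossip, the two agents in a call exchange all secrets and all telephone numbers that they know. Van Ditmarsch, van Eijck, Pardo, Ramezanian and Schwarzentruber determined the graphs on which six such protocols are guaranteed to succeed. We study the expected number of calls on the worst such graph with $n$ agents. If every call is drawn uniformly from the permitted calls, this number is $\Theta(n^2\log n)$ for ANY, $\Theta(n^2)$ for CO and wCO, and $\Theta(n^{3/2})$ for the token protocols TOK and SPI. For LNS, the protocol in which one calls only to learn a new secret, it lies between $\Omega(n^{4/3})$ and $O(n^{3/2}\log^2 n)$. We do not close this gap. We do determine the worst case of LNS, up to a factor $O(\log^2 n)$, when callees are random and an adversary selects the callers subject to a fairness bound $1\le\Delta\le n$: it is $n^{3/2}\sqrt\Delta$. If first the caller and then the callee is drawn uniformly, LNS takes $O(n^{7/4}\log^3 n)$ expected calls on every graph on which it is guaranteed to succeed.

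## 1 Introduction

**Gossip.** Each of $n$ agents has a secret, and the two agents in a telephone call tell each other all secrets they know. If everybody can call everybody and $n\ge4$, a planner needs $2n-4$ calls to distribute all secrets [12]. Uniformly random calls need $\Theta(n\log n)$ in expectation [3, 11]. A distributed protocol tries to avoid useless calls by imposing a condition that the caller can check. The best known example is LNS, in which an agent may only call agents whose secret she lacks [2]. A related rule appears in [8].

**Dynamic gossip.** In the model of van Ditmarsch et al. [5], a directed graph says who initially knows whose number, and numbers spread along with secrets. That paper characterizes success for six protocols. Five of them (ANY, TOK, SPI, CO and wCO) succeed on all weakly connected graphs, where the first three need fair scheduling. LNS is guaranteed to succeed exactly on the graphs called suns. Later work asks whether LNS can be made to succeed more often [6].

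**Expected duration.** These characterizations do not say how long success takes, and they cannot tell five of the protocols apart. Yet speed was the reason for introducing TOK and SPI. The authors of [5] hoped that these protocols would beat unrestricted calls, and they report that [7] disproved this. They also report, from [7], that LNS and other protocols share the order $n\log n$ of unrestricted calls. The background to those comparisons is the complete graph, where no number is ever learnt. We know of no previous determination of the worst-case expected duration of these protocols in the dynamic model.

The closest work on arbitrary graphs concerns resource discovery. If in every round every agent sends all her numbers to a random contact, $O(\log^2n)$ rounds suffice on every weakly connected graph [10]. Processes that pass on one number at a time are analysed in [9]. In those models all agents call equally often, and there is no protocol condition.

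We mainly use the *uniform scheduler*. A protocol in [5] repeatedly selects a permitted call, and this scheduler makes that selection uniformly at random. Agents with many permitted calls therefore call more often than others.

**An example.** Take a clique of $n/2$ agents, and give each of them an outside admirer who knows only her number. Under ANY the clique makes about $n^2$ calls for each opportunity that an admirer gets, and the execution has to wait for the last admirer.

Under TOK and SPI only token holders may call, and tokens merge when they meet. Admirers bring tokens into the clique at a rate of order $n$, and $k$ tokens in the clique merge at a rate of order $k^2$. This suggests that about $\sqrt n$ tokens are present, and that they make about $n^{3/2}$ calls. We prove this, and we prove that no graph is worse by more than a constant factor.

**Results.** Under the uniform scheduler, the worst-case expected duration on weakly connected graphs is $\Theta(n^2\log n)$ for ANY, $\Theta(n^2)$ for CO and wCO, and $\Theta(n^{3/2})$ for TOK and SPI (Theorem 12). For LNS on suns it is $\Omega(n^{4/3})$ and $O(n^{3/2}\log^2n)$ (Theorem 21). So under this scheduler none of the six protocols keeps the order $n\log n$. Moreover, on one and the same strongly connected graph, TOK, SPI and LNS are polynomially faster than the other three protocols.

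For LNS we also treat other schedulers, including the random choice of a caller described in [5]. For a quantitative form of fairness our upper and lower bounds match up to logarithms. The main tool holds on every graph and for every way of selecting callers: if callees are random, then only $O(n^2\log^2 n/b)$ expected calls are made by agents who have at least $b$ callees to choose from (Proposition 16). This is close in spirit to the result of Aspnes and Hurwood [1] that random choices spread rumours quickly in a complete network despite an adversarial schedule.

**Outline.** Section 2 contains the definitions. Section 3 treats the five protocols that succeed on all weakly connected graphs, and Section 4 treats LNS. Section 5 collects the results and lists open questions.

## 2 Gossip graphs and random executions

### 2.1 Gossip graphs and protocols

The first two definitions follow [5].

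**Definition 1 (Gossip graph, call).** An *initial gossip graph* $G$ on a set $A$ of $n\ge2$ agents assigns to each agent $x$ a set $N^0_x\ni x$ of numbers. There is an *arc* from $x$ to every other member of $N^0_x$.

During an execution $x$ knows the numbers $N_x$ and the secrets $S_x$, initially $N^0_x$ and $\{x\}$. The *call* $xy$ is *possible* if $y\in N_x\setminus\{x\}$. It gives both agents the numbers $N_x\cup N_y$ and the secrets $S_x\cup S_y$.

Agent $x$ is an *expert* if $S_x=A$, and *terminal* if $N^0_x=\{x\}$. A *sun* is a weakly connected graph whose non-terminal agents induce a strongly connected graph.

**Definition 2 (Protocols).** A possible call $xy$ is *permitted* under the following conditions.

- ANY: always.
- TOK: $x$ has been in no call, or was the callee in her last call.
- SPI: $x$ has been in no call, or was the caller in her last call.
- CO: neither $xy$ nor $yx$ has taken place.
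- wCO: $xy$ has not taken place.
- LNS: $y\notin S_x$.

We use two results of [5]. On a weakly connected graph, every maximal execution of CO or wCO makes all agents experts. For LNS this holds if and only if the graph is a sun.

### 2.2 Random executions

**Definition 3 (Uniform scheduler, duration).** The *uniform scheduler* draws each call uniformly from the currently permitted calls. The *duration* of an execution is the number of calls made until all agents are experts.

We realize the uniform scheduler in continuous time. Each ordered pair $xy$ has an independent Poisson clock of rate 1. When it rings, the call $xy$ is made if it is permitted. *Time* always refers to these clocks, and *duration* to calls. For upper bounds we may let an execution continue after all agents are experts.

We use two standard facts without further mention. The expected number of events of a given kind up to a stopping time is the expected integral of their rate. And as long as this rate is at most (at least) $\rho$, their count is dominated by (dominates) a Poisson process of rate $\rho$. All implied constants are absolute.

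### 2.3 Elementary results

**Lemma 4.** *At all times $N_x=\bigcup_{z\in S_x}N^0_z$.*

*Proof.* This holds initially and is preserved by taking unions. ∎

For lower bounds we fix a set of agents called the *core*. Consider the undirected graph whose edges are the calls made so far and all pairs inside the core. Its components are called *blocks*, and a *join* is a call between two different blocks. The set $S_x$ is contained in the block of $x$. By Lemma 4, the callee of a join is therefore the head of an arc that leaves the caller's block, and the caller knows the secret of the tail of such an arc.

## 3 Duration on weakly connected graphs

In this section $G$ is weakly connected and the scheduler is uniform.

### 3.1 Why TOK and SPI are fast

In TOK and SPI, say that an agent *hosts a token* if she satisfies the protocol condition. Initially everybody does. In a call $xy$ the token of $x$ moves to $y$ (TOK) or stays with $x$ (SPI). If $y$ also hosted a token, the two tokens *merge*.

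The *territory* $T_\alpha$ of a token $\alpha$ is the set of numbers known to its host. The token calls each agent of $T_\alpha$ other than its host at rate 1. Territories only grow, and a merge unites them. The results of this subsection apply to both protocols, from any reachable state.

**Lemma 5.** *Every set $N_z$ is contained in a territory. If there are at least two tokens, then every territory meets another one.*

*Proof.* The first claim holds initially. It is preserved because, after a call, both agents know exactly the territory of the caller's token, which includes everything that either knew before. In particular both ends of each arc lie in a common territory. A territory disjoint from all others would thus have no arc to or from its non-empty complement. ∎

**Lemma 6.** *Let $\tau\le\tau'$ be stopping times, and let $B$ be a set of $m$ agents, determined at time $\tau$. Suppose that during $[\tau,\tau')$ token $\alpha$ does not merge, $B\subseteq T_\alpha$, and $|T_\alpha|\le2m$. For SPI suppose also that its host is in $B$. Let $I$ be the amount of time in $[\tau,\tau')$ during which the host is in $B$. Then, given the past at $\tau$,*
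$$\mathbb E(\tau'-\tau)\le 2\,\mathbb E I+1/m .$$

*Proof.* For SPI we have $I=\tau'-\tau$. For TOK the token enters $B$ at rate $m$ while it is outside $B$, and leaves $B$ at rate at most $m$ while it is inside. Entries and exits alternate, so $m\,\mathbb E(\tau'-\tau-I)\le 1+m\,\mathbb EI$. ∎

**Lemma 7.** *If there are $k\ge2$ tokens, the expected time until at most $k/2$ remain is $O(1)$.*

*Proof.* We first show that a given token $\alpha$ merges within expected time $O(1)$. Stop the process when it does. By Lemma 5 the territory of some other token $\beta$ meets $T_\alpha$. If $\beta$ merges with a third token, we let $\beta$ denote the result.

A *transfer* starts at some moment, with $X$ equal to the current $T_\alpha$, and ends when $X\subseteq T_\beta$. Suppose that at its start the two territories have $m$ agents in common. Call such an agent $v$ *marked* once $X\subseteq N_v$. Token $\alpha$ calls each unmarked one at rate 1 and thereby marks her. So $\lceil\sqrt m\,\rceil$ agents are marked after expected time at most
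$$\sum_{0\le i<\lceil\sqrt m\rceil}\frac1{m-i}=O(m^{-1/2}).$$
After that, either the host of $\beta$ is marked, or $\beta$ calls a marked agent at rate at least $\sqrt m$. The transfer thus takes expected time $O(m^{-1/2})$.

Now proceed in stages $i=0,1,\dots$. Stage $i$ begins with a transfer. We then put $B_i=T_\alpha\cap T_\beta$ and wait until $|T_\alpha|>2|B_i|$. It follows that $|B_i|\ge2^i$, so all transfers together take expected time $O(1)$. For SPI, each $B_i$ contains the host of $\alpha$.

While the host of $\alpha$ is in $B_i$, token $\beta$ calls it at rate 1, which is a merge. The total expected time spent in this way, over all stages, is therefore at most 1. By Lemma 6 all waiting together takes expected time at most $2+\sum_i2^{-i}$. This proves the claim about $\alpha$.

By Markov's inequality there is a constant $t_0$ such that each token merges within time $t_0$ with probability at least $1/2$. With probability at least $1/3$, at least a quarter of the tokens then do so, and their number falls by at least an eighth. A constant number of such successes halves it. ∎

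Lemma 7 bounds time, but the tokens may make many calls in that time. The next lemma shows that heavily overlapping territories do not stay as they are for long.

**Lemma 8.** *There are constants $q_0$ and $c>0$ such that the following holds for all integers $q\ge q_0$. Suppose that $T_\alpha$ contains $q^2$ agents, each of whom lies in the territories of at least $q$ other tokens. Then with probability at least $c$, within time $1/q$, token $\alpha$ merges or its territory more than doubles in size.*

*Proof.* Let $B$ be the present territory of $\alpha$, and let $Y\subseteq B$ be the set of those $q^2$ agents. Measure time from the present, and stop the process when $\alpha$ merges or $|T_\alpha|>2|B|$. Put $\theta=1/(30q)$ and $r=\lfloor q/10^5\rfloor$. We call a statement *likely* if, with probability $1-o(1)$ as $q\to\infty$, it holds or the process stops by time $3\theta$.

For a set $X$, let $\kappa(X)$ count the tokens other than $\alpha$ whose territory contains $X$. This count falls only when two of these tokens merge, which happens at rate at most $\kappa(X)^2$. Suppose that $\kappa(X)\ge p$ at a stopping time, where $p\le q$. To get below $p/2$, the count must take at least $p/2$ downward steps from values at most $p$. Within time $3\theta$, the number of such steps is dominated by a Poisson variable of mean $3\theta p^2\le p/10$. Hence
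$$\Pr[\kappa(X)\text{ gets below }p/2\text{ within time }3\theta]\le e^{-\Omega(p)}.\tag{1}$$
In particular it is likely that $\kappa(\{v\})\ge q/2$ for all $v\in Y$ throughout $[0,3\theta]$.

Call $v\in Y$ *marked* once $B\subseteq N_v$. Token $\alpha$ marks each unmarked agent of $Y$ at rate 1. Since $q^2\theta=q/30$, it is likely that at least $q/60$ agents are marked at time $\theta$.

Consider a moment in $[\theta,2\theta]$ at which these two likely statements hold and $\kappa(B)<r$. At most $r$ marked agents host a token. Each of the other marked agents lies in at least $q/2-r\ge q/4$ territories that do not contain $B$, and a call to her by one of those tokens increases $\kappa(B)$. So $\kappa(B)$ rises at rate at least $(q/60-r)q/4\ge q^2/300$, and falls at rate at most $r^2$. Over time $\theta$ these rates give Poisson means $q/9000>10r$ and $r^2\theta<r$. It is thus likely that $\kappa(B)$ reaches $r$ by time $2\theta$. By (1) it is likely that $\kappa(B)\ge r/2$ throughout $[2\theta,3\theta]$.

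Let $P$ be the probability that the process stops by time $3\theta\le1/q$. Put $\tau=2\theta$. Let $\tau'$ be the first time from $\tau$ onwards at which the process has stopped, or $\kappa(B)<r/2$, or time $3\theta$ is reached. Then $\mathbb E(\tau'-\tau)\ge\theta(1-P-o(1))$.

While the host of $\alpha$ is in $B$ during $[\tau,\tau')$, it is called at rate at least $r/2$, and such a call stops the process. So $\mathbb EI\le2P/r$ in Lemma 6, and that lemma gives
$$\frac{1-P-o(1)}{30q}\le\frac{4P}r+\frac1{q^2}.$$
For large $q$ this bounds $P$ below by a positive constant. ∎

**Proposition 9.** *TOK and SPI make all agents experts within expected time $O(\log n)$, and their expected duration is $O(n^{3/2})$.*

*Proof.* Divide the execution into phases. A phase that starts with $k\ge2$ tokens ends when at most $k/2$ remain. It takes expected time $O(1)$ by Lemma 7. We show that it contains $O(n\sqrt k)$ expected calls.

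Take $q_0$ to be a power of two, and put $Q=\max(q_0,\lceil\sqrt k\,\rceil)$. An agent is *crowded* while she lies in more than $Q$ territories. Let $h_\alpha$ be the number of crowded agents in $T_\alpha$. Calls to agents who are not crowded occur at total rate at most $nQ$. Calls to crowded agents by tokens with $h_\alpha<q_0^2$ occur at total rate at most $kq_0^2$. Both kinds contribute $O(n\sqrt k)$.

To count the remaining calls, let a *life* be the history of a token from the start of the phase, or from a merge, until its next merge or the end of the phase. There are fewer than $2k$ lives. Divide each life into *periods* according to the value $i=\lfloor\log_2|T_\alpha|\rfloor$.

Fix a period and a power of two $h$ with $q_0^2\le h\le2^i$, and put $q=\min(Q,\lfloor\sqrt h\rfloor)$. Whenever $h\le h_\alpha<2h$, Lemma 8 shows that the period ends within time $1/q$ with probability at least $c$. So the expected time in the period with $h\le h_\alpha<2h$ is at most $1/(cq)$. The expected number of calls by $\alpha$ to crowded agents in that time is at most
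$$\frac{2h}{cq}=O\Big(\frac hQ+\sqrt h\Big).$$
Summing geometric series, first over $h\le2^i$ and then over $2^i\le n$, gives $O(n/Q+\sqrt n)=O(n/\sqrt k)$ calls per life. This proves the bound for a phase.

There are at most $\log_2n$ phases, and the successive values of $k$ at least halve. So a single token remains after expected time $O(\log n)$ and $O(n^{3/2})$ expected calls. By Lemma 5 its territory is $A$, so it calls uniformly random agents at total rate $n-1$. Once every agent has been its host or callee, its host is an expert. Once that has happened a second time, everybody is an expert. By the coupon collector bound this takes $O(n\log n)$ expected calls and expected time $O(\log n)$. ∎

### 3.2 Where the five protocols are slow

Let $\ell=\lfloor n/2\rfloor$, and let $K$ be a clique of $n-\ell$ agents.

**Proposition 10.** *There are weakly connected graphs on which the expected duration is $\Omega(n^2\log n)$ for ANY, and $\Omega(n^{3/2})$ for TOK and SPI.*

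*Proof.* Add to $K$ a set of $\ell$ *admirers*, each with a single arc, to distinct members of $K$. Nobody else knows the number of an admirer before her first call, and this call is permitted until it is made. The times of these first calls are therefore independent exponential variables of mean 1. The execution cannot end before the last of them, which has expectation at least $\ln\ell$. Under ANY the clique makes calls at rate $\Omega(n^2)$ throughout. This gives the first bound.

For TOK and SPI, call a token *large* if its territory contains $K$. Every token hosted in $K$ is large. Let $F$ be the number of large tokens, and $U$ the number of admirers who have not yet called. Then $F$ falls at rate at most $F^2$. It rises whenever an admirer makes her first call to an agent without a token, which happens at rate at least $U-F$.

Let $\tau$ be the minimum of $1/2$ and the first time at which $U<\ell/2$. Since $e^{-1/2}>1/2$, we have $\mathbb E\tau=1/2-o(1)$. Put $f=\lfloor\sqrt\ell/4\rfloor$. Before $\tau$, the quantity $\min(F,f)$ rises at rate at least $\ell/4$ while $F<f$, and it always falls at rate at most $f^2\le\ell/16$. It starts at its maximum, so it never has more rises than falls. Hence
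$$\frac\ell4\,\mathbb E\int_0^\tau\mathbf 1[F<f]\,dt\le\frac\ell{16}\,\mathbb E\tau .$$
So $F\ge f$ for expected time at least $\frac34\mathbb E\tau$ before $\tau$. During that time calls occur at rate at least $f(|K|-1)=\Omega(n^{3/2})$. ∎

**Proposition 11.** *There are strongly connected graphs on which ANY, CO and wCO have expected duration $\Omega(n^2)$.*

*Proof.* Add to $K$ a directed path $v_1,\dots,v_\ell$, one arc from $K$ to $v_1$, and one arc from $v_\ell$ to $K$. Take $K$ as the core. By induction, the blocks are intervals of the directed cycle $K,v_1,\dots,v_\ell$. At most one arc leaves each block, so joins occur at rate at most $n$.

Success needs $\ell$ joins. With probability $1-o(1)$ the execution therefore lasts beyond time $1/10$. In that case every pair in $K$ for which one of the two clocks has rung by time $1/10$ has been in a call. Each pair has such a ring with probability $1-e^{-1/5}$. ∎

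**Theorem 12.** *Under the uniform scheduler, the largest expected duration on a weakly connected initial gossip graph with $n$ agents is*

1. *$\Theta(n^2\log n)$ for ANY;*
2. *$\Theta(n^2)$ for CO and wCO;*
3. *$\Theta(n^{3/2})$ for TOK and SPI.*

*Proof.* The lower bounds are Propositions 10 and 11. Proposition 9 gives the upper bound in item 3. CO and wCO succeed and make at most $n(n-1)$ calls.

For item 1, run ANY and SPI with the same clocks. By induction over the rings, every agent knows at least the same numbers and secrets under ANY as under SPI. So ANY succeeds within expected time $O(\log n)$, and it makes calls at rate less than $n^2$. ∎

## 4 Duration of LNS

In Subsection 4.1 we bound the calls of agents who have many possible callees. In Subsection 4.2 we bound the other calls. Subsection 4.3 gives the lower bounds.

**Definition 13 (Width, weight, schedulers).** The *options* of $x$ are the agents in $N_x\setminus S_x$. The *width* of a call is the number of options of its caller just before it. A call of width $d$ has *weight* $1/d$. The weight $w(x)$ of an agent is the total weight of the calls she has made as caller.

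A scheduler has *random callees* if it repeatedly selects an agent who has an option, in any way that depends only on the past and on independent randomness, and that agent then calls a uniformly random option. The *caller scheduler* makes its selection uniformly. A scheduler with random callees is *$\Delta$-fair* if it selects $x$ only when $w(x)\le w(y)+\Delta$ for every non-terminal $y$ who has an option.

A call of width $d$ gives each option a chance of $1/d$. So $w(x)$ measures the opportunities that a permanently permitted call of $x$ would have had, and $\Delta$-fairness is a quantitative counterpart of the fairness towards calls in [5]. Terminal agents are exempt because they cannot call before they have been called. For $\Delta=n$ the condition is vacuous. The uniform scheduler has random callees, and under it the weight of every agent who has an option grows at expected rate 1.

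An execution of LNS has fewer than $n^2$ calls, and each agent makes fewer than $n$ of them.

### 4.1 Wide calls are rare

Fix any initial gossip graph, any scheduler with random callees, and $0<b\le n$. A call is *wide* if its width is at least $b$. Put $\gamma=2^{-10}$ and $s=\gamma b$. For a call $e$, let $S(e)$ be the set of secrets that its two agents know just after it. The *level* of $e$ is $\lfloor|S(e)|/s\rfloor$.

Fix a level, and let $W$ be the set of wide calls of that level. The *chain* of an agent lists, in order, the calls of $W$ in which she takes part. Each call lies on two chains. Draw a *link* from each call to the next call on each of its chains. This gives an acyclic digraph on $W$ in which $S(e)$ grows along links. We count a call among its own ancestors and descendants.

A *diamond* is a set $H\subseteq W$ with two properties:

- all its calls can be reached inside $H$ from one call of $H$, the *root*;
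- all its calls have a common descendant in $W$.

A *junction* of $H$ is a call of $H$ that has two incoming links from $H$. The diamond is *dense* if it has at least $|H|/2$ junctions.

The next lemma is deterministic. Its proof uses least-ranked descendants under a random ranking, a device that we take from Cohen [4].

**Lemma 14.** *$W$ can be partitioned into diamonds so that the chains fall into at most $n(1+2\ln n)^2$ pieces. Here a piece is a maximal run of consecutive calls of one chain in one diamond.*

*Proof.* Rank $W$ uniformly at random, and classify the calls by their least-ranked descendant. Along a chain, the sets of descendants are nested. List the largest of them so that each of the others is a prefix. The number of runs on the chain is then at most the number of left-to-right minima in this list. Its expectation is at most $1+2\ln n$.

Take a second, independent ranking. Subdivide each class according to the least-ranked ancestor in the digraph induced by that class. Along a run of the first partition these ancestor sets are nested. So each run splits into at most $1+2\ln n$ pieces in expectation, and some pair of rankings achieves the stated bound.

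Consider a final class, with descendant $f$ and ancestor $e$, and a call $g$ in it. There is a path from $e$ to $g$ inside the first class. Every call on this path has $e$ as an ancestor, and has no ancestors other than those of $g$. Its least-ranked ancestor is therefore $e$, and it belongs to the final class. So that class is a diamond with root $e$ and common descendant $f$. ∎

**Lemma 15.** *The expected sum of $|H|$ over all dense diamonds $H$ is at most $\frac12\mathbb E|W|$.*

*Proof.* Condition on the execution up to and including its $t$-th call $e$, and suppose that $e\in W$. Encode a diamond $H$ with root $e$ and $M$ calls by a word of $M$ pairs of bits. For each call of $H$, in order of time, the two bits say whether the links that leave it on the caller's chain and on the callee's chain lead to a call of $H$.

For a fixed word, the following procedure runs alongside the execution and maintains a set of *open* agents. It collects $e$, and opens the agents of $e$ as the first pair of bits prescribes. Whenever a later call of $W$ involves an open agent, it collects that call, and opens or closes its two agents as the next pair prescribes. It ends after collecting $M$ calls. It aborts if

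1. an open agent makes a wide call that is not in $W$, or
2. at least $s$ open agents lie outside $S(e)$.

Suppose that the word encodes a diamond $H$, with common descendant $f$. By induction, an agent is open exactly when her previous and her next call in $W$ both belong to $H$. Any call of hers between those two has the same level, so the first abort does not occur. Every open agent lies in $S(f)$. Since $S(e)\subseteq S(f)$ and the two calls have the same level, $|S(f)\setminus S(e)|<s$, so the second abort does not occur. The procedure therefore collects exactly $H$. In particular a word encodes at most one diamond with root $e$.

For an arbitrary word, a *trial* is a wide call made by an open agent while the procedure runs. Whether a call is a trial is known before its callee is drawn. Each trial is collected or causes an abort, so there are at most $M$ trials. Every junction is a trial with an open callee.

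All open agents know the secrets $S(e)$. By the LNS condition, the options of the caller in a trial lie outside $S(e)$. She has at least $b$ options, and fewer than $s$ of them are open. Given the past, a trial thus has an open callee with probability at most $\gamma$.

So a fixed word encodes a dense diamond with probability at most $2^M\gamma^{M/2}$. The expected total size of the dense diamonds with root $e$ is at most
$$\sum_{M\ge1}M\,4^M\,2^M\gamma^{M/2}=\sum_{M\ge1}M4^{-M}=\frac49 .$$
Summing over $t$ proves the lemma. ∎

**Proposition 16.** *On every initial gossip graph, under every scheduler with random callees, the expected number of LNS calls of width at least $b$ is $O(n^2\log^2n/b)$.*

*Proof.* Fix a level and take the partition of Lemma 14. A diamond $H$ with $J$ junctions contains $|H|-1+J$ links. Its calls occupy $2|H|$ places on chains, so it contains $|H|+1-J$ pieces. If $H$ is not dense, this is at least $|H|/2$. With Lemma 15 we get
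$$\mathbb E|W|\le2n(1+2\ln n)^2+\tfrac12\mathbb E|W| .$$
So $\mathbb E|W|=O(n\log^2n)$. There are at most $n/s+1=O(n/b)$ levels. ∎

Calls of width less than $b$ have weight more than $1/b$. So for any part of an execution,
$$\mathbb E[\text{number of calls}]\le b\cdot\mathbb E[\text{total weight}]+O(n^2\log^2n/b).\tag{2}$$

### 4.2 The total weight on a sun

Let $G$ be a sun. For each non-terminal agent $u$ and each agent $u'$, fix a simple directed path from $u$ to $u'$. By Lemma 4, a non-terminal agent who is not an expert has an option, and every agent with an option knows the secret of a non-terminal agent.

Consider one of the fixed paths, $v_0,\dots,v_k$. If $x$ knows the secret of some agent on it, let $\varphi(x)$ be the largest index of such an agent. If $\varphi(x)<k$, then $v_{\varphi(x)+1}$ is an option of $x$. We call it her *target* on the path.

Put $\lambda=7\ln n$ and $R=\lceil\log_2n\rceil$. An execution is *regular* if the following holds for every agent $x$ and every fixed path. Whenever consecutive calls made by $x$ have total weight at least $\lambda$, and $x$ has a target on the path before each of them, one of them goes to her current target.

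**Lemma 17.** *With random callees, the execution is regular with probability at least $1-n^{-3}$.*

*Proof.* Fix the agent, the path, and which of her calls is the first of the run. There are at most $n^4$ choices. A call of width $d$ misses the target with probability $1-1/d\le e^{-1/d}$. So $e^{\text{weight of the run}}\cdot\mathbf 1[\text{all its calls missed}]$ is a supermartingale, stopped when there is no target. It reaches $e^\lambda$ with probability at most $n^{-7}$. ∎

Irregular executions contribute $o(1)$ to the expected total weight, so we disregard them. The next lemma adapts the doubling argument for pointer jumping [13].

**Lemma 18.** *Let a regular execution begin with $R$ consecutive segments. Call a non-terminal agent* idle *if there is a segment in which she gains weight less than $\lambda$ and at whose end she is not an expert. If $h$ agents are idle, then every agent gains weight at most $(h+1)(\lambda+1)$ after the last segment.*

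*Proof.* Fix a path $v_0,\dots,v_k$. Call an index $j$ a *stop* if $v_j$ is idle or $j=k$. If $i$ is not a stop, let $\nu(i)$ be the next stop. We claim that for such $i$, after $t$ segments,
$$\varphi(v_i)\ge\min(i+2^t-1,\ \nu(i)).$$

This is clear for $t=0$. Suppose that it holds for $t$, and that $v_i$ does not know the secret of $v_k$ after segment $t+1$. Since $v_i$ is not idle, she calls her target $v_j$ at some point in that segment. If $j\ge\nu(i)$ we are done. Otherwise $j\ge i+2^t$, the index $j$ is not a stop, and $\nu(j)=\nu(i)$. The claim for $v_j$ then gives $\varphi(v_i)\ge\min(i+2^{t+1}-1,\nu(i))$.

After $R$ segments we therefore have $\varphi(v_i)\ge\nu(i)$. From then on, each call by an agent $x$ to her target takes $\varphi(x)$ to or beyond a new stop. There are at most $h+1$ stops.

Split the later calls of $x$ greedily into runs of weight in $[\lambda,\lambda+1)$. At the start of the first run she knows the secret of a non-terminal agent $u$. By regularity, after $h+1$ runs she has reached the end of every fixed path from $u$. She is then an expert and makes no more calls. ∎

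**Proposition 19.** *On every sun the expected duration of LNS is*

1. *$O(n^{3/2}\log^2n)$ under the uniform scheduler;*
2. *$O(n^{3/2}\sqrt\Delta\,\log^2n)$ under every $\Delta$-fair scheduler, for $1\le\Delta\le n$;*
3. *$O(n^{7/4}\log^3n)$ under the caller scheduler.*

*Proof.* (1) Let each segment last time $4\lambda$. While $x$ has $d\ge1$ options, $w(x)$ jumps by $1/d$ at rate $d$. Since $d(1-e^{-1/d})\ge1/2$, the process $e^{t/2-w(x)}$ is a supermartingale as long as $x$ has an option. So a given segment makes a given agent idle with probability at most $e^{\lambda-2\lambda}=n^{-7}$, and $\mathbb Eh=o(1)$.

The expected total weight within the segments is at most $4\lambda Rn$. By Lemma 18 the expected weight after them is $O(n\lambda)$. Apply (2) with $b=\sqrt n$.

(2) Let $\mu$ be the least weight of a non-terminal agent who is not an expert. It never decreases, and by fairness no weight exceeds $\mu+\Delta+1$. A segment that starts with $\mu=\mu_0$ ends as soon as $\mu\ge\mu_0+\Delta+1+\lambda$, or all non-terminal agents are experts. In the latter case the remaining segments are empty.

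With these segments nobody is idle. At the end of the segment just described, all weights are at most $\mu_0+2\Delta+2+\lambda$. By Lemma 18, every final weight is therefore $O(R(\Delta+\lambda))=O(\Delta\log^2n)$. Apply (2) with $b=\sqrt{n/\Delta}$.

(3) Realize this scheduler by letting every agent who has an option call at rate 1. Let each segment last time $T=n^{3/4}$. The segments contain at most $nRT$ expected calls.

Except with probability $nRe^{-\Omega(T)}$, every agent who has an option throughout a segment makes at least $T/2$ calls in it. If these have total weight less than $\lambda$, then at least $T/4$ of them have width at least $T/(4\lambda)$. Proposition 16 gives
$$\mathbb Eh=O(\lambda n^2\log^2n/T^2)=O(\sqrt n\log^3n).$$
By Lemma 18 the expected weight after the segments is $O(n^{3/2}\log^4n)$. Apply (2) to that part of the execution, with $b=n^{1/4}/\log n$. ∎

### 4.3 Where LNS is slow

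The *flower* with $p$ petals consists of a hub $z$, a set $K$, and $p$ disjoint directed paths $v_1,\dots,v_L$, called *petals*. Here $L=\lfloor n/(2p)\rfloor$ and $|K|=n-1-pL\ge n/2-1$. There are arcs from $z$ to all of $K$, from all of $K$ to the first agent of every petal, and from the last agent of every petal to $z$.

The flower is strongly connected. An agent of $K$ who lacks a secret of some petal has an option on that petal, namely the first agent whose secret she lacks.

**Proposition 20.** *There are flowers on which*

1. *LNS has expected duration $\Omega(n^{4/3})$ under the uniform scheduler;*
2. *LNS has duration $\Omega(n^{3/2}\sqrt\Delta)$ under some $\Delta$-fair scheduler, for any given $1\le\Delta\le n$.*

*Proof.* (1) Take $p=\lfloor n^{1/3}\rfloor$, let $K\cup\{z\}$ be the core, and let $D$ be the duration. By induction, the block of the core meets each petal in an initial and a final segment, and every other block is an interval of a petal. Each join reduces the number of these intervals on one petal by one. After $L$ joins on it, a petal is *absorbed* into the block of the core.

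Fix a petal. A *core join* is a join whose caller is in the block of the core. It extends the initial segment by one interval. In every core join except the first, the caller knows the secret of the last agent $v$ of the initial segment. Call a core join *fast* if it is the first one, or if more than $L$ agents know the secret of $v$ just before it. All other joins are *slow*. Slow core joins occur at rate at most $L$, and so do joins by callers in the intervals. So slow joins on the petal occur at rate at most $2L$.

Consider a fast join other than the first. The preceding core join added an interval ending in $v$, say of size $a$. Just after it, at most $a+1$ agents knew the secret of $v$, and each call adds at most one. So at least $L-a$ calls lie between the two joins. The sizes $a$ sum to at most $L$. The petal therefore has at most $2+D/L$ fast joins. If $D<L^2/4$ and $L>8$, it cannot be absorbed without more than $L/2$ slow joins.

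The expected number of slow joins up to time $1/32$, on all petals together, is at most $pL/16$. With probability at least $3/4$ it is at most $pL/4$. So one of the following events has probability at least $3/8$:

- $D\ge L^2/4$;
- at least $p/2$ petals are not absorbed at time $1/32$.

On the second event the agents of $K$ make calls at total rate at least $|K|p/2$ throughout $[0,1/32]$. Hence
$$\mathbb ED\ge\frac38\min\Big(\frac{L^2}4,\frac{|K|p}{64}\Big)=\Omega(n^{4/3}).$$

(2) Take $p=\lceil\sqrt{n/\Delta}\,\rceil$. The scheduler begins with $L$ rounds, in each of which it selects every agent of $K$ once. After that it always selects an agent of least weight among those who have an option.

We claim that every call of round $i\le L$ goes to a petal agent of index at most $i$. By induction over the calls, no agent of $K$ has been called. So the caller's secrets are those she had after her previous call, or initially, and belong to agents of $K$ or to petal agents of index less than $i$. Lemma 4 then gives the claim.

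The caller also has an option on every petal. So the rounds can be carried out, and during them all weights are at most $L/p\le\Delta$. The scheduler is thus $\Delta$-fair, and it produces at least $|K|L=\Omega(n^{3/2}\sqrt\Delta)$ calls. ∎

Propositions 19 and 20 together give our result for LNS.

**Theorem 21.** *The largest expected duration of LNS on a sun with $n$ agents is*

1. *$\Omega(n^{4/3})$ and $O(n^{3/2}\log^2n)$ under the uniform scheduler;*
2. *$\Omega(n^{3/2}\sqrt\Delta)$ and $O(n^{3/2}\sqrt\Delta\,\log^2n)$ under the worst $\Delta$-fair scheduler, for $1\le\Delta\le n$;*
3. *$O(n^{7/4}\log^3n)$ under the caller scheduler.*

*The lower bounds hold on strongly connected graphs.*

## 5 Conclusions and further research

**Conclusions.** The table shows the worst-case expected duration of each protocol, over the graphs on which [5] guarantees its success.

| protocol | graphs | scheduler | expected duration | reference |
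|---|---|---|---|---|
| ANY | weakly connected | uniform | $\Theta(n^2\log n)$ | Theorem 12 |
| CO, wCO | weakly connected | uniform | $\Theta(n^2)$ | Theorem 12 |
| TOK, SPI | weakly connected | uniform | $\Theta(n^{3/2})$ | Theorem 12 |
| LNS | suns | uniform | $\Omega(n^{4/3})$, $O(n^{3/2}\log^2n)$ | Theorem 21 |
| LNS | suns | worst $\Delta$-fair | $n^{3/2}\sqrt\Delta$, up to $O(\log^2n)$ | Theorem 21 |
| LNS | suns | caller | $O(n^{7/4}\log^3n)$ | Theorem 21 |

**Relevance.** Five protocols that succeed on the same graphs have three different orders of worst-case duration. Under the uniform scheduler, remembering one bit about one's last call saves a polynomial factor, whereas remembering all previous partners, as in CO, saves only a logarithmic one. In this worst-case sense the original motivation for TOK and SPI is borne out in dynamic gossip. The comparison is specific to the uniform scheduler. We do not claim it for models in which all agents call equally often, where unrestricted calls can be very efficient [10].

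**Further research.** We have not determined the exponent of LNS under the uniform scheduler. We conjecture that it is $3/2$, and that flowers with about $\sqrt n$ petals attain it. For the caller scheduler we have no polynomially superlinear lower bound, and we do not know whether LNS always ends within $n^{1+o(1)}$ expected calls on suns. Finally, is there a protocol in the condition language of [5] that succeeds on all weakly connected graphs and needs only $o(n^{3/2})$ expected calls under the uniform scheduler?
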